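# The Diagonal Barzilai-Borwein Stepsize Can Square the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The *diagonal Barzilai-Borwein* (DBB) stepsize gives each coordinate its own secant curvature and clips it between the two scalar BB values. It was introduced to speed up the variable metric proximal gradient method (VM-PG) on ill-conditioned problems. We ask whether the clipping at least preserves the worst-case guarantee of the scalar stepsizes, and show that it does not. On strongly convex problems with condition number $\kappa$, VM-PG with DBB and backtracking has worst-case complexity $\Theta(\kappa^2\log(1/\epsilon))$, against $O(\kappa\log(1/\epsilon))$ for scalar BB. The lower bound holds for smooth unconstrained problems in dimension seven, for every choice of the method's parameters. Without strong convexity there is no uniform rate: after any given number of iterations, the optimality gap can be arbitrarily close to the trivial bound $\frac L2\|x^1-x^\star\|^2$. A small change to the backtracking restores the linear dependence on $\kappa$.

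## 1 Introduction

Consider the composite problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\quad F(x):=f(x)+g(x),\tag{1}$$

where $f$ is convex and $L$-smooth, and $g$ is closed, proper and convex. When $f$ is $m$-strongly convex we write $\kappa=L/m$. Given metrics $U^k\succ0$, VM-PG iterates

$$x^{k+1}=\arg\min_x\ g(x)+\nabla f(x^k)^T(x-x^k)+\tfrac12\|x-x^k\|_{U^k}^2 .\tag{2}$$

Park, Dhar, Boyd and Shah (2019) fit a diagonal metric to the latest secant pair, confine its entries to the interval between the two BB curvatures, and then backtrack. They report gains over scalar BB on ill-conditioned learning problems. Their linear convergence estimate has the factor $1-m/u^k_{\max}$, where $u^k_{\max}$ is the largest entry of the accepted metric. They do not determine how large this entry can become.

Every *scalar* metric in the BB interval gives complexity $O(\kappa\log(1/\epsilon))$ under the same line search. Is the same true when each coordinate picks its own value in that interval by the secant rule?

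**Summary of contributions.** We determine the worst-case complexity of VM-PG with DBB up to a constant factor, and find that it is quadratic in $\kappa$ (Section 2). The new part is the lower bound. It comes from a self-similar trajectory in $\mathbf R^7$ along which the secant rule keeps regenerating a harmful metric (Section 3). The same trajectory rules out any uniform rate for smooth convex problems. We also give two settings in which the quadratic dependence does not occur. Section 4 concludes, and the proofs are in the appendix.

### 1.1 Related Work

**Scalar BB stepsizes.** The method of Barzilai & Borwein (1988) converges R-linearly on strongly convex quadratics (Raydan, 1993; Dai & Liao, 2002). So does any scalar stepsize between the two BB values (Dai et al., 2019). Yang & Yuan (2026) found the sharp asymptotic rate of BB on quadratics. For general problems BB is combined with the nonmonotone line search of Grippo et al. (1986), as in Wright et al. (2009).

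**Variable and diagonal metrics.** The closest analysis is that of Lee & Wright (2019, Lemma 4). If a trial metric has eigenvalues in $[m,L]$ and is rescaled until accepted, they bound its final norm by a multiple of $L\kappa$. They remark that this bound is rarely seen in practice. Our upper bound is this argument adapted to a nonmonotone test. Our lower bound shows that the resulting iteration count is attained, although the metrics come from a fixed secant rule and cannot be chosen by an adversary. Yu et al. (2020) prove linear convergence for a stochastic DBB variant. Yagishita & Nakayama (2023) note the lack of theory favoring diagonal metrics, and prove an advantage for the exact Hessian diagonal on nearly separable problems. We know of no earlier result separating the complexity of DBB from that of scalar BB.

**Hard instances.** Prescribing a symmetric trajectory and then fitting a function to it is an established way to build counterexamples for quasi-Newton methods (Dai, 2002; Mascarenhas, 2004; Liu et al., 2026). We follow this approach, using the convex interpolation theorem of Taylor et al. (2017).

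## 2 Complexity of diagonal metric selection

### 2.1 Background and motivation

Let $s^k=x^k-x^{k-1}$ and $y^k=\nabla f(x^k)-\nabla f(x^{k-1})$. The reciprocals of the two BB stepsizes are

$$a_k=\frac{\langle s^k,y^k\rangle}{\|s^k\|^2},\qquad b_k=\frac{\|y^k\|^2}{\langle s^k,y^k\rangle},$$

and $m\le a_k\le b_k\le L$. Write $U^{k-1}=\mathrm{Diag}(u^{k-1})$. The DBB trial metric $V^k=\mathrm{Diag}(v^k)$ is

$$v_i^k=\mathrm{clip}_{[a_k,b_k]}\left(\frac{s_i^ky_i^k+\mu u_i^{k-1}}{(s_i^k)^2+\mu}\right).\tag{3}$$

Park et al. take $\mu>0$. We also allow $\mu=0$, with any value in $[a_k,b_k]$ when $s_i^k=0$. A step is accepted if

$$F(x^{k+1})\le\hat F^k-\tfrac12\|x^{k+1}-x^k\|_{U^k}^2,\qquad \hat F^k=\max_{\max(1,k-M)\le j\le k}F(x^j).\tag{4}$$

The case $M=0$ is the monotone line search.

> **Algorithm 1: VM-PG with DBB**
>
> **given** $\beta>1$, an integer $M\ge0$, $\mu\ge0$, a diagonal $U^0\succ0$, and $x^0\ne x^1\in\operatorname{dom}g$
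>
> **for** $k=1,2,\dots$
> 1. Compute $V^k$ from (3).
> 2. Find the largest $t_k\in\{1,\beta^{-1},\beta^{-2},\dots\}$ such that step (2) with $U^k=V^k/t_k$ satisfies (4).
> 3. Take that step, and stop if $x^{k+1}=x^k$.

As in the description in Section 2.3 of Park et al., the trial metric is tested before it is rescaled.

**Caveat of rescaling.** Backtracking multiplies all entries by the same factor. If an entry near $m$ must be raised to $L$, an entry near $L$ is raised to $L\kappa$, and its coordinate almost stops moving.

It is not clear that this can happen persistently. Take $g=0$ and $\mu=0$. A rejection needs high curvature just beyond the accepted step, while a small $a_{k+1}$ needs low curvature along that step. Moreover, an entry of (3) exceeds $a_k$ only if the corresponding partial derivative has just shrunk or changed sign. A slow trajectory must therefore keep restoring its gradient, using steps that the rule itself generates and that pass (4).

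### 2.2 Worst-case complexity under line search

**Theorem 1.** *If $f$ is $L$-smooth and $m$-strongly convex, Algorithm 1 satisfies*

$$F(x^k)-F^\star\le\Big(1-\frac1{3\beta\kappa^2}\Big)^{(k-1)/(M+1)}\big(F(x^1)-F^\star\big).$$

Our main result is that the exponent of $\kappa$ cannot be improved.

**Theorem 2.** *Fix $\beta>1$ and $M\ge0$. There are constants $C$ and $\kappa_0$, depending only on $\beta$ and $M$, with the following property. For all $\kappa\ge\kappa_0$, $\mu\ge0$, $U^0$ and $K<\infty$, there are an $L$-smooth, $m$-strongly convex $f:\mathbf R^7\to\mathbf R$ with $L/m=\kappa$, and points $x^0,x^1$, such that Algorithm 1 with $g=0$ satisfies*

$$F(x^k)-F^\star\ge\frac12\Big(1-\frac C{\kappa^2}\Big)^k\big(F(x^1)-F^\star\big)>0,\qquad1\le k\le K.$$

*For $\mu=0$ one can take $K=\infty$.*

Thus reducing the gap by a factor $\epsilon\le1/4$ takes $\Theta(\kappa^2\log(1/\epsilon))$ iterations in the worst case. This counts accepted steps only.

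On smooth convex problems, gradient descent with stepsize $1/L$ has gap $O(L\|x^1-x^\star\|^2/k)$. DBB has no guarantee of this kind.

**Theorem 3.** *Fix the parameters of Algorithm 1, and let $L>0$, $\epsilon\in(0,1)$ and $K<\infty$. There are a convex $L$-smooth $f:\mathbf R^7\to\mathbf R$ with a minimizer $x^\star$, and points $x^0,x^1$, such that with $g=0$*

$$F(x^k)-F^\star\ge(1-\epsilon)\,\frac L2\|x^1-x^\star\|^2>0,\qquad1\le k\le K.$$

This is sharp, since smoothness and (4) give $F(x^k)-F^\star\le F(x^1)-F^\star\le\frac L2\|x^1-x^\star\|^2$.

### 2.3 Avoiding the slowdown

**Theorem 4.** *Let $f$ be $L$-smooth and $m$-strongly convex.*

1. *Suppose each rejection replaces $u_i$ by $\max(u_i,\beta\min_ju_j)$ instead of $\beta u_i$. Then Theorem 1 holds with $\kappa$ in place of $\kappa^2$. The same is true for any scalar trial metric in $[a_k,b_k]$.*
2. *If $f$ is quadratic, $g=0$ and $M=0$, the unmodified algorithm reduces the gap by a factor $\epsilon\le1/2$ within $O(\beta\kappa\log(2\kappa)\log(1/\epsilon))$ iterations.*

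**Remark.** The modification in part 1 costs $O(n)$ and does not change the trial metric. It plays the same role as the additive backtracking in Variant 2 of Lee & Wright (2019). Part 2 shows that, under the monotone search, the function in Theorem 2 cannot be quadratic.

## 3 Construction of the hard instance

We take $g=0$ and $\mu=0$. A scaling argument will then cover $\mu>0$. The coordinates form three groups.

- The block $P=\{1,2,3\}$ has small metric entries. It zigzags between two steep walls, which force $t_k$ down to order $1/\kappa$.
- The block $Q=\{4,5,6\}$ has large metric entries and carries almost all of the optimality gap.
- Coordinate 7 keeps the upper clipping bound $b_k$ large.

One cycle consists of order $\kappa$ short steps, followed by three full steps that restore the gradient up to a signed permutation. It reduces the gap by a fraction of order $1/\kappa$.

**Conventions.** We fix a sufficiently small absolute constant $\eta>0$, and then take $\Lambda$ sufficiently large in terms of $\eta,\beta,M$. In particular $\Lambda\ge\eta^{-80}$. In the end $\Lambda$ is proportional to $\kappa$. The symbols $O(\cdot)$ and $\asymp$ hide absolute constants, and $c,c'$ denote positive constants depending only on $\eta$. Vectors are divided entrywise.

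### 3.1 A self-similar trajectory

Let $S=\mathrm{Diag}(1,1,1,\sqrt\Lambda,\sqrt\Lambda,\sqrt\Lambda,\sqrt\Lambda)$. Write the iterates, gradients and trial metrics as

$$x^k=S^{-1}\xi^k,\qquad G^k=S\gamma^k,\qquad V^k=S^2\,\mathrm{Diag}(w^k).$$

Put $\ell^k=\xi^k-\xi^{k+1}$ and $d^k=\gamma^k-\gamma^{k+1}$. Then (2) and (3) become

$$\ell^k=t_k\gamma^k/w^k,\qquad S_{ii}^2w_i^{k+1}=\mathrm{clip}_{[a_{k+1},b_{k+1}]}\big(S_{ii}^2d_i^k/\ell_i^k\big),\tag{5}$$

where $a_{k+1}=d^k\cdot\ell^k/\|S^{-1}\ell^k\|^2$ and $b_{k+1}=\|Sd^k\|^2/(d^k\cdot\ell^k)$. These equations are invariant under a common rescaling of $(\xi,\gamma)$. They are also invariant under the orthogonal map

$$J\xi=(-\xi_3,-\xi_2,-\xi_1,\ \xi_5,\xi_6,\xi_4,\ -\xi_7),$$

which acts on $w$ by the unsigned permutation $|J|$. Note that $J^6=I$ and $JS=SJ$.

**Backtracking factors.** Let $r_0$ and $r_*$ be the largest powers of $1/\beta$ not exceeding $\Lambda^{-1/4}$ and $\Lambda^{-1}$, respectively. Set

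$$r_k=\max(\beta^{-k}r_0,r_*),\qquad\theta_k=\sum_{0\le j<k}r_j .$$

Let $T$ be the first index with $\theta_T\ge\eta^{11}$, and let $N=T+3$. For large $\Lambda$ we have $T\ge\eta^{11}\Lambda/2$. We prescribe $t_k=r_k$ for $0\le k<T$, and $t_T=t_{T+1}=t_{T+2}=1$.

**Initial state.** Let $\gamma^0=(7,7,6,\ 3,2,-\eta,\ 2\eta^{-4})$. The initial metric $w^0$ and a contraction factor $\rho$ range over the box $\mathcal B$ defined by

$$\|w_P^0-(7,7,\tfrac{20}3)\|_\infty\le10^{-3},\qquad w_4^0\in[\eta^{-1},\eta^{-30}],\qquad w_5^0\in[\tfrac1{4\eta},\tfrac1{2\eta}],$$

$$w_6^0\in[\tfrac1{2\eta},\tfrac2\eta],\qquad w_7^0\in[\tfrac1{40}\eta^{-30},\eta^{-30}],\qquad\Lambda(1-\rho)\in[\eta,2\eta].$$

**Positions in block $P$.** Let $\mathbf 1=(1,1,1)$, $p=(1,0,-1)$ and $q=(1,-2,1)$. We prescribe

$$\xi_P^k=(\tfrac12-\theta_k)\mathbf 1+\eta r_k\big(p+(-1)^kq\big),\qquad1\le k\le T,\tag{6}$$

together with

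$$\xi_P^0=\xi_P^1+t_0\gamma_P^0/w_P^0,\quad\xi_P^{T+1}=\xi_P^T-\eta^2\mathbf 1,\quad\xi_P^{T+2}=\xi_P^{T+1}-\eta^4\mathbf 1,\quad\xi_P^N=\rho J\xi_P^0 .$$

This fixes all the steps $\ell_P^k$.

**Gradients and metrics.** For $k=0,\dots,T+1$, put $\ell^k=t_k\gamma^k/w^k$ and define the next state in the following order.

- **(R1)** For $i=4,5$, let $w_i^{k+1}=\min(2w_i^k,\eta^{-9})$ if $k<T$, and let $w_i^{T+1}=\eta^{-7}$, $w_i^{T+2}=\eta^{-1}$. Set $d_i^k=w_i^{k+1}\ell_i^k$.
- **(R2)** Set $d_6^k=-d_4^k-d_5^k$. When $k=T$, subtract a further $10/\Lambda$.
- **(R3)** Let $\gamma_7^{k+1}=2\eta^{-4}-\eta^{-15}\theta_{k+1}$ if $k<T$, and let $\gamma_7^{T+1}=-\eta^{18}$, $\gamma_7^{T+2}=\eta^{-15}$.
- **(R4)** With $h=\ell_P^{k+1}/t_{k+1}$, set $\gamma_i^{k+1}=w_i^{k+1}h_i$ for $i\in P$, where
$$w_i^{k+1}=\frac{\gamma_i^k}{\ell_i^k+h_i}\quad(i=1,2),\qquad w_3^{k+1}=\frac{\gamma_3^k\ell_3^k+\sum_{i\ne3}d_i^k\ell_i^k}{h_3\ell_3^k+\|S^{-1}\ell^k\|^2}.$$
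- **(R5)** Define $w_6^{k+1}$ and $w_7^{k+1}$ by (5).

Rule (R4) makes the next step in $P$ equal to the prescribed one. Rearranging it gives

$$d_i^k/\ell_i^k=w_i^{k+1}\quad(i=1,2),\qquad a_{k+1}=w_3^{k+1}.\tag{7}$$

For the last step, set $\ell^{T+2}=\gamma^{T+2}/w^{T+2}$ and $\gamma^N=\rho J\gamma^0$, and define $w^N$ by (5).

**Lemma 1.** *For each $(w^0,\rho)\in\mathcal B$, the recursion is well defined and satisfies (5), with every $\ell_i^k\ne0$ and $d^k\cdot\ell^k>0$. For some $(w^0,\rho)\in\mathcal B$ it also satisfies*

$$w^N=|J|w^0,\qquad 3\Lambda(1-\rho)=\sum_{k=0}^{N-1}\mathbf 1\cdot\ell_Q^k .\tag{8}$$

Fix such a pair. Define the remaining positions by $(I-\rho J)\xi^0=\sum_{k=0}^{N-1}\ell^k$, which already holds in block $P$. Then $\xi^N=\rho J\xi^0$, and (8) shows that $\xi_Q^0$ has mean $\Lambda$. Assign the function values

$$\phi_0=\tfrac12\gamma^0\cdot\xi^0,\qquad\phi_{k+1}=\phi_k-\tfrac12(\gamma^k+\gamma^{k+1})\cdot\ell^k\quad(0\le k\le T+1).\tag{9}$$

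Extend the trajectory to all $k\in\mathbf Z$ by

$$(\xi^{k+N},\gamma^{k+N},\phi_{k+N},w^{k+N},t_{k+N})=(\rho J\xi^k,\ \rho J\gamma^k,\ \rho^2\phi_k,\ |J|w^k,\ t_k).$$

By invariance, (5) holds for every $k$.

### 3.2 The objective function

**Lemma 2.** *There is $m\in(0,1]$, depending only on $\eta$, and an $m$-strongly convex, $(\Lambda/m+m)$-smooth function $f_0$ with $f_0(x^k)=\phi_k$ and $\nabla f_0(x^k)=G^k$ for all $k\in\mathbf Z$.*

It remains to add the walls. Let $\psi_\pm(x)=\pm\frac16\,q\cdot x_P-\frac12\,p\cdot x_P$, and set

$$f(x)=f_0(x)+A\Lambda\big[(\psi_+(x))_+^2+(\psi_-(x))_+^2\big].\tag{10}$$

**Lemma 3.** *There is $A>0$, depending only on $\eta,\beta,M$, such that the following hold for every $k$. We have $f(x^k)=\phi_k$ and $\nabla f(x^k)=G^k$. The factor $t_k$ satisfies (4) strictly, and every larger power of $1/\beta$ violates (4). This is true wherever on the trajectory the run starts.*

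## 4 Conclusion

Clipping a diagonal metric to the BB interval does not preserve the complexity of the scalar BB method. The worst case is quadratic in the condition number, and there is no uniform rate on smooth convex problems. The loss arises when backtracking rescales entries that are already large. In the strongly convex case it is removed by raising only the small ones.

These are worst-case results. Our constants are far from optimized, and the construction says nothing against the gains observed on typical data. We do not know the smallest dimension in which Theorem 2 holds, or whether it holds for quadratic $f$ with a lasso penalty or a nonnegativity constraint.

# Appendix

## A Proofs and Derivations

### A.1 Proof of Lemma 1

We first establish the following table, uniformly over $\mathcal B$. In it, $t=t_k$.

| $k$ | $\ell_P^k$ | $d_P^k$ | $w_P^{k+1}$ | $\lVert\ell_Q^k\rVert$ | $\lVert d_Q^k\rVert$ | $\lvert\ell_7^k\rvert$ | $\lvert d_7^k\rvert$ | $b_{k+1}/\Lambda$ |
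|---|---|---|---|---|---|---|---|---|
| $0$ | $t(1,1,0.9)$ | $t(7,7,3.18)$ | $(7,7,6)$ | $t\eta$ | $t$ | $t\eta^{26}$ | $t\eta^{-15}$ | $\eta^{-30}$ |
| $1,\dots,T-2$ | $t\mathbf 1$ | $t(7,7,4)$ | $(7,7,6)$ | $t\eta$ | $t$ | $t\eta^{26}$ | $t\eta^{-15}$ | $\eta^{-30}$ |
| $T-1$ | $t\mathbf 1$ | $t\eta^{-2}(7,7,4)$ | $\eta^{-2}(7,7,6)$ | $t\eta$ | $t$ | $t\eta^{26}$ | $t\eta^{-15}$ | $\eta^{-28}$ |
| $T$ | $\eta^2\mathbf 1$ | $(7,7,6)$ | $\eta^{-2}(7,7,\frac{20}3)$ | $\eta^9$ | $\eta^2$ | $\eta^{24}$ | $\eta^{-4}$ | $\eta^{-10}$ |
| $T+1$ | $\eta^4\mathbf 1$ | $\eta^6(7,7,6)$ | $\eta^2(7,7,\frac{20}3)$ | $\eta^7$ | $\eta^6$ | $\eta^{28}$ | $\eta^{-15}$ | $\eta^{-40}$ |
| $T+2$ | $\mathbf 1$ | $(6,7,7)$ | $(\frac{20}3,7,7)$ | $\eta$ | $1$ | $\eta^{25}$ | $\eta^{-15}$ | $\eta^{-30}$ |

The $P$ columns have entrywise relative error $O(\eta)$, which we denote by $\approx$. The exceptions are $\ell_P^0$ and $d_P^0$, whose relative errors are at most $2\cdot10^{-4}$ and $10^{-2}$. The $Q$ columns are upper bounds $O(\cdot)$. The last three columns hold in the sense of $\asymp$.

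The column $\ell_P^k$ follows from the prescribed positions. For the others we use induction on $k$. For $k\le T+2$ the hypotheses are

$$\gamma_Q^k=(3,2,-\eta)+O(\eta^2),\qquad w_4^k,w_5^k\ge\tfrac1{4\eta},\qquad w_6^k\ge w_5^k .\tag{11}$$

For $k\le T-1$ we also maintain

$$|\gamma_i^k-\gamma_i^0|\le20\theta_k\quad(i\le6),\qquad w_7^k\in[\tfrac1{40}\eta^{-30},\eta^{-30}].\tag{12}$$

Both hold at $k=0$. Since $\theta_T\le\eta^{11}+\eta^{20}$, the explicit bounds (12) prevent constants from accumulating over the short steps. Let $k\le T+1$.

**Coordinates 4 to 7.** By (11), $\ell_4^k,\ell_5^k>0$ and $0<-\ell_6^k\le\eta\ell_5^k$. For $k<T$, (11) and (R1) give $\|\ell_Q^k\|=O(t\eta)$ and $0<d_i^k\le2t\gamma_i^k$ for $i=4,5$. Hence $|d_6^k|\le11t$. Since $T$ is large, $w_4^T=w_5^T=\eta^{-9}$. The $Q$ entries in rows $T$ and $T+1$ then follow from (R1) and (R2).

The column $d_7^k$ comes from (R3). The column $\ell_7^k=t\gamma_7^k/w_7^k$ comes from (12) when $k<T$. In later rows it comes from the identity $w_7^k=b_k/\Lambda$, established below at the preceding step. In every row, $d_7^k$ and $\ell_7^k$ have the same sign.

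**Block $P$.** We evaluate (R4), recalling that $t\le\eta^{20}$ for $k<T$.

- For $k<T$, the terms $\ell_i^k$, $\sum_{i\ne3}d_i^k\ell_i^k$ and $\|S^{-1}\ell^k\|^2$ are negligible in the sums in which they appear. So $w_P^{k+1}\approx\gamma_P^k/h$, where $\gamma_P^k\approx(7,7,6)$. Here $h\approx\mathbf 1$ for $k\le T-2$, and $h=\eta^2\mathbf 1$ for $k=T-1$.
- For $k=T$, we have $\gamma_P^T=(7,7,6)+O(\eta^{11})$ and $h=\eta^4\mathbf 1$. So $w_1^{T+1},w_2^{T+1}\approx7\eta^{-2}$ and $w_3^{T+1}\approx(6+14)\eta^2/(3\eta^4)$. This gives $\gamma_P^{T+1}\approx\eta^2(7,7,\frac{20}3)$.
- For $k=T+1$, we have $h\approx\mathbf 1$ and $\ell_P^k=\eta^4\mathbf 1$. So $w_P^{T+2}\approx\gamma_P^{T+2}\approx\eta^2(7,7,\frac{20}3)$.

This proves the column $w_P^{k+1}$. In each of these rows,

$$\sum_{i\ge4}|d_i^k\ell_i^k|=O(\eta)\,w_3^{k+1}\|\ell_P^k\|^2,\qquad\|S^{-1}\ell^k\|\approx\|\ell_P^k\| .$$

Hence (7) gives $d_i^k=w_i^{k+1}\ell_i^k$ for $i=1,2$, and

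$$d_3^k\ell_3^k=(1+O(\eta))\,w_3^{k+1}\|\ell_P^k\|^2-\sum_{i=1,2}w_i^{k+1}(\ell_i^k)^2 .$$

This is the column $d_P^k$. Finally, $b_{k+1}/\Lambda\approx(d_7^k)^2/(d_P^k\cdot\ell_P^k)$, which gives the last column. For $k\le T-2$ this value lies between $\eta^{-30}/19$ and $\eta^{-30}/16$.

**Clipping.** The table and (7) give

$$d_3^k/\ell_3^k<a_{k+1}=w_3^{k+1}<w_i^{k+1}=d_i^k/\ell_i^k<b_{k+1}\qquad(i=1,2),$$

so (5) holds in $P$. For $i=4,5$, the ratio $d_i^k/\ell_i^k=w_i^{k+1}$ lies in $[\frac1{4\eta},\eta^{-9}]$. This interval is inside $(a_{k+1}/\Lambda,b_{k+1}/\Lambda)$, so (5) holds there too.

Next, $d_6^k/\ell_6^k\ge d_5^k/\ell_5^k$, so $w_6^{k+1}\ge w_5^{k+1}$. Also $0<d_7^k\ell_7^k=O(\eta)\,d^k\cdot\ell^k$. Hence $d_7^k/\ell_7^k>b_{k+1}/\Lambda$, and $w_7^{k+1}=b_{k+1}/\Lambda$. Together with the bounds on $d^k$, this propagates (11) and (12).

**Closing the cycle.** In the last step, $\gamma^N=\rho(-6,-7,-7,\ 2,-\eta,3,\ -2\eta^{-4})$. Therefore

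$$d_P^{T+2}\approx(6,7,7),\qquad d_Q^{T+2}\approx(1,2,-3),\qquad\ell_Q^{T+2}=\eta(3,2,0)+O(\eta^2),$$

with $\ell_6^{T+2}<0$. Also $d_7^{T+2}\approx\eta^{-15}$ and $\ell_7^{T+2}\asymp\eta^{25}$. It follows that $a_N\approx\frac{20}3$ and $b_N/\Lambda\approx\eta^{-30}/20$. Rule (5) gives

$$w_P^N\approx(\tfrac{20}3,7,7),\quad w_4^N\approx\tfrac1{3\eta},\quad w_5^N\approx\tfrac1\eta,\quad\eta^{-1}\le w_6^N\le w_7^N\approx\tfrac1{20}\eta^{-30}.$$

This completes the table. Define $\rho'$ by

$$\Lambda(1-\rho')=\tfrac13\sum_{k=0}^{N-1}\mathbf 1\cdot\ell_Q^k=\tfrac53\eta+O(\eta^2).\tag{13}$$

These estimates show that $(w^0,\rho)\mapsto(|J|^{-1}w^N,\rho')$ maps $\mathcal B$ into itself. The map is continuous, because $T$ is fixed and no denominator vanishes. Brouwer's theorem gives a fixed point, which satisfies (8). ∎

### A.2 Proof of Lemma 2

We use the following result.

**Lemma 4** (Taylor et al., 2017, Corollary 1). *A finite family $(x^k,G^k,\phi_k)$ consists of points, gradients and values of a convex $L_0$-smooth function if and only if, for all $k,l$,*

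$$\phi_k-\phi_l-G^l\cdot(x^k-x^l)\ge\frac1{2L_0}\|G^k-G^l\|^2 .$$

It extends to countable families. Apply it to increasing finite subfamilies, and use the Arzelà–Ascoli theorem to pass to a locally uniform limit of the interpolants and their gradients.

For our data, write $D(k,l)=\phi_k-\phi_l-\gamma^l\cdot(\xi^k-\xi^l)$. We will show that

$$D(k,l)\ge m\big(\|x^k-x^l\|^2+\Lambda^{-1}\|G^k-G^l\|^2\big)\qquad(k,l\in\mathbf Z)\tag{14}$$

for some $m=m(\eta)\in(0,1]$. This suffices. Indeed, (14) implies

$$D(k,l)-\tfrac m2\|x^k-x^l\|^2\ge\tfrac m{2\Lambda}\|G^k-G^l-m(x^k-x^l)\|^2 .$$

So Lemma 4 applies to $(x^k,\ G^k-mx^k,\ \phi_k-\frac m2\|x^k\|^2)$ with $L_0=\Lambda/m$. Adding $\frac m2\|x\|^2$ to the interpolant gives $f_0$.

**Positions and values in one cycle.** Let $0\le k<N$. The table gives $\xi_P^k=\frac12\mathbf 1+O(\eta^2)$ and $\xi_7^k=O(\eta^{24})$.

Write $\xi_Q^k=\Lambda\mathbf 1+\zeta^k$. Then $\zeta^0\perp\mathbf 1$ and $\zeta^k=\zeta^0+O(\eta^7)$. Let $\bar\gamma=\frac13(4,1,-5)$, the projection of $(3,2,0)$ onto $\mathbf 1^\perp$. Projecting the definition of $\xi_Q^0$ gives $(I-\rho J)\zeta^0=\eta\bar\gamma+O(\eta^2)$. On this plane $J$ is a rotation by $120^\circ$. Hence $\zeta^0=O(\eta)$ and

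$$(I-J)\xi_Q^k=\eta\bar\gamma+O(\eta^2).\tag{15}$$

Next, $\gamma_P^k\cdot\xi_P^k$ equals $10+O(\eta^2)$ for $k\le T$, and $O(\eta^2)$ for $k>T$. By (R2), $\Lambda\mathbf 1\cdot\gamma_Q^k$ equals $(5-\eta)\Lambda$ in the first case and $(5-\eta)\Lambda+10$ in the second. So the two jumps cancel. The remaining terms $\gamma_Q^k\cdot\zeta^k$ and $\gamma_7^k\xi_7^k$ vary by $O(\eta^3)$. Using also (9) and the table, we get

$$\gamma^k\cdot\xi^k=2\phi_0+O(\eta^2),\qquad\phi_k=\phi_0+O(\eta^2),\qquad\phi_0=\tfrac12(5-\eta)\Lambda+O(1).\tag{16}$$

**Pairs in one cycle.** For $0\le i,j\le T+1$, the table gives $d_P^j\cdot\ell_P^i\asymp\|d_P^j\|\|\ell_P^i\|$, together with

$$\|d_Q^j\|=O(1)\|d_P^j\|,\qquad\|\ell_Q^i\|=O(\eta)\|\ell_P^i\|,$$

$$|d_7^j|=O(\eta^{-21})\|d_P^j\|,\qquad|\ell_7^i|=O(\eta^{22})\|\ell_P^i\| .$$

Block $P$ therefore dominates the inner product, and $d^j\cdot\ell^i\ge c\,t_it_j$. For $0\le l<k<N$, (9) gives

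$$D(k,l)=\sum_{i=l}^{k-1}\Big(\tfrac12d^i+\sum_{l\le j<i}d^j\Big)\cdot\ell^i,\qquad D(l,k)=\sum_{i=l}^{k-1}\Big(\tfrac12d^i+\sum_{i<j<k}d^j\Big)\cdot\ell^i .$$

Both are at least $\frac c2\big(\sum_{i=l}^{k-1}t_i\big)^2$. Since $\|\ell^i\|+\|d^i\|\le c't_i$, after decreasing $c$ we have

$$D(k,l)\ge c\big(\|\xi^k-\xi^l\|^2+\|\gamma^k-\gamma^l\|^2\big)\qquad(0\le k,l<N).\tag{17}$$

**Rotated pairs.** For $0\le k,l<N$ and $j\in\mathbf Z$, let

$$D_1=D(k,l)+\gamma^l\cdot(I-J^j)\xi^k .$$

We bound the second term block by block.

- Block $P$ contributes zero for even $j$. For odd $j$ it contributes $\gamma_P^l\cdot(\mathbf 1+O(\eta^2))\ge\eta^2$.
- Block $Q$ contributes zero if $3\mid j$. By (15) and $I-J^2=(I+J)(I-J)$, it contributes $\eta\|\bar\gamma\|^2+O(\eta^2)$ if $j\equiv1$, and $\frac12\eta\|\bar\gamma\|^2+O(\eta^2)$ if $j\equiv2\pmod3$.
- Coordinate 7 contributes $O(\eta^9)$.

Thus $D_1\ge\eta^2/2$ unless $J^j=I$. Since $J$ fixes $\Lambda\mathbf 1$ in block $Q$, both $\|J^j\xi^k-\xi^l\|$ and $\|J^j\gamma^k-\gamma^l\|$ are bounded in terms of $\eta$. Using (17) when $J^j=I$, we get in all cases

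$$D_1\ge c\big(\|J^j\xi^k-\xi^l\|^2+\|J^j\gamma^k-\gamma^l\|^2\big).\tag{18}$$

**General pairs.** Shifting both indices by $N$ multiplies both sides of (14) by $\rho^2$. So it suffices to treat the pair $(k+jN,l)$ with $0\le k,l<N$. With $\omega=\rho^j$, direct expansion gives

$$D(k+jN,l)=\omega D_1+(\omega-1)^2\phi_k+(\omega-1)\big(\phi_k+\phi_l-\gamma^l\cdot\xi^l\big).$$

By (16), the last bracket is $O(\eta^2)$ and $\phi_k\ge2\Lambda$. If $j\ne0$, then $\Lambda|\omega-1|\ge\Lambda(1-\rho)\ge\eta$. Hence, for all $j$,

$$D(k+jN,l)\ge\omega D_1+\Lambda(\omega-1)^2.\tag{19}$$

Let $z=(J^jx^k,\Lambda^{-1/2}J^jG^k)$ and $z'=(x^l,\Lambda^{-1/2}G^l)$. Both have norm at most $2\sqrt\Lambda$, and (18) gives $D_1\ge c\|z-z'\|^2$. The triangle inequality gives

$$\|\omega z-z'\|\le\min(\omega,1)\|z-z'\|+2\sqrt\Lambda\,|\omega-1| .$$

So $\|\omega z-z'\|^2\le2\omega D_1/c+8\Lambda(\omega-1)^2$. Comparing with (19) proves (14), with $m=\min(c/2,1/8)$. ∎

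### A.3 Proof of Lemma 3

**The walls vanish on the trajectory.** By (6), for $1\le k\le T$ one of $\psi_\pm(x^k)$ is $0$ and the other is $-2\eta r_k$. Their roles alternate with $k$. The next two steps are parallel to $\mathbf 1$ in block $P$, so they do not change $\psi_\pm$. The first row of the table gives

$$\psi_\pm(x^0)\le\psi_\pm(x^1)-t_0/40 .$$

Since $J$ exchanges $\psi_+$ and $\psi_-$, we have $\psi_\pm(x^k)\le0$ for all $k$. Thus $f$ and $f_0$ have the same values and gradients on the trajectory.

**Acceptance.** Let $\Delta_k=\|x^{k+1}-x^k\|_{U^k}^2=\gamma^k\cdot\ell^k$. For $0\le k\le T+1$, (9) gives

$$\phi_k-\phi_{k+1}-\tfrac12\Delta_k=\tfrac12\gamma^{k+1}\cdot\ell^k .$$

For $k<T$, every term of this inner product is positive. For $k=T$ and $k=T+1$, only the seventh term is negative. Its size is $O(\eta^{42})$ and $O(\eta^{13})$, respectively, while block $P$ contributes order $\eta^4$ and $\eta^6$. So the inner product is positive in all cases.

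For the last step, $\Delta_{T+2}=13\eta+O(\eta^2)$. By (13) and (16),

$$\phi_{T+2}-\phi_N=(1-\rho^2)\phi_0+O(\eta^2)=\tfrac{25}3\eta+O(\eta^2)>\tfrac12\Delta_{T+2}.$$

Every step therefore passes the monotone test strictly. In particular $\phi_k$ decreases, and $\phi_k\le\hat F^k\le\phi_{k-M}$ wherever the run starts.

**Rejection.** Only $0\le k<T$ needs attention, since $t_k=1$ at the other steps of the cycle. A larger trial factor gives the point

$$x(\lambda)=x^k+\lambda(x^{k+1}-x^k),\qquad\lambda\ge\beta .$$

Choose $\psi\in\{\psi_+,\psi_-\}$ with $\psi(x^{k+1})=0$. Then $\psi(x^k)\le-2\eta t_k$, so $\psi(x(\lambda))\ge2\eta t_k(\lambda-1)$. We also have $\Delta_k\le21t_k$ and $(\lambda-1)^2\ge\lambda(\beta-1)^2/\beta$. By convexity of $f_0$,

$$f(x(\lambda))-\phi_k\ge\lambda t_k(A'\Lambda t_k-21),\qquad A'=4A\eta^2(\beta-1)^2/\beta .\tag{20}$$

Choose $A$ so that $A'=\beta(22+21M\beta^M)$, and recall that $\Lambda t_k\ge1/\beta$.

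If $k\ge M$, then

$$\hat F^k-\phi_k\le\sum_{j=k-M}^{k-1}\Delta_j\le21M\beta^Mt_k,$$

which is smaller than the right side of (20).

If $k<M$, the window may reach into the previous cycle. In that case $\hat F^k-\phi_k\le\phi_{-N}-\phi_N=O(\eta)$. But here $t_k\ge\beta^{-M}\Lambda^{-1/4}$, so the right side of (20) tends to infinity with $\Lambda$.

In both cases $f(x(\lambda))>\hat F^k$, and the trial is rejected. The argument uses only the trajectory data, the convexity of $f_0$ and the wall term. All these bounds scale by $\rho^2$ under $\rho J$, so they apply to every cycle. ∎

### A.4 Proofs for Theorems 2 & 3

The next lemma transfers a finite run from $\mu=0$ to $\mu>0$.

**Lemma 5.** *Let $g=0$, and let $f$ be convex and smooth. Suppose that up to iterate $K$ the run with $\mu=0$ has every $s_i^k\ne0$, every $\langle s^k,y^k\rangle>0$, and no equality in any test (4). Fix $\mu>0$ and $U^0$. Let $x_R^k$ be the run on $f_R=R^2f(\cdot/R)$ from $Rx^0,Rx^1$. Then $x_R^k/R\to x^k$ as $R\to\infty$, for each $k\le K$.*

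**Proof.** By (2)–(4), $x_R^k/R$ is the run on $f$ with parameter $\mu/R^2$. Under the hypotheses, (3) is continuous in this parameter and in the preceding iterates and metric. Finitely many tests are made, and each is strict, so their outcomes are locally constant. Induction on $k$ completes the proof. ∎

The function $f_R$ has the same smoothness and strong convexity constants as $f$.

**Proof of Theorem 2.** The function (10) is $m$-strongly convex and $C_1m\Lambda$-smooth, for some $C_1=C_1(\beta,M)$. Take $\Lambda=\kappa/C_1$. By Lemmas 1 and 3, the run with $\mu=0$ from $x^0,x^1$ follows the constructed trajectory forever.

Since $x^k$, $G^k$ and $\phi_k$ all tend to zero, the minimizer is $0$ and $F^\star=0$. As $\phi_k$ decreases,

$$\phi_k\ge\rho^2\big(\rho^{2/N}\big)^k\phi_1>0 .$$

We have $1-\rho\le2\eta/\Lambda$ and $N\ge\eta^{11}\Lambda/2$. Hence $\rho^2>\frac12$ and $\rho^{2/N}\ge1-C/\kappa^2$ for some $C=C(\beta,M)$. This proves the bound for $\mu=0$, with strict inequality. For $\mu>0$ and finite $K$, apply Lemma 5 with large $R$. ∎

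**Proof of Theorem 3.** The run with $\mu=0$ is unchanged when $f$ is multiplied by a positive constant. By this and Lemma 5, it suffices to prove a strict inequality for $\mu=0$ and $L=C_1m\Lambda$.

Take the $K+1$ consecutive points of the trajectory that start at index $\lfloor T/2\rfloor$, and relabel them $0,\dots,K$. For large $\Lambda$, the steps between them lie in the second row of the table and have $t_k=r_*\le1/\Lambda$. So, for $j,k\le K$,

$$\|x^k-x^j\|\le c'K/\Lambda,\qquad\|G^k-G^j\|\le c'K/\sqrt\Lambda,\qquad\|G^k\|\ge\sqrt\Lambda .\tag{21}$$

We now replace $f$ by the largest convex $L$-smooth interpolant of these points (compare Taylor et al., 2017, Remark 2). Let $z_k=x^k-G^k/L$ and $e_k=\phi_k-\|G^k\|^2/(2L)$. By smoothness,

$$f(x)\le\Phi_k(x):=\tfrac L2\|x-z_k\|^2+e_k,$$

with equality at $x^k$. With $\pi$ ranging over the probability simplex and $z_\pi=\sum_k\pi_kz_k$, define

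$$\tilde f(x)=\min_\pi\ \tfrac L2\|x-z_\pi\|^2+\sum_k\pi_ke_k .$$

This is the Moreau envelope of a polyhedral convex function, so it is convex and $L$-smooth. Clearly $\tilde f\le\Phi_k$. By convexity, $f(x)\le\sum_k\pi_k\Phi_k(x-z_\pi+z_k)$ for every $\pi$, and so $f\le\tilde f$.

It follows that $\tilde f$ has the same values and gradients as $f$ at $x^0,\dots,x^K$. Every trial point rejected for $f$ is also rejected for $\tilde f$. The run on $\tilde f$ therefore visits the same points, and all its tests are strict.

The function $\tilde f$ is minimized at $x^\star=z_j$, where $j$ minimizes $e_j$. Hence

$$\tilde f(x^k)-\tilde f(x^\star)\ge\phi_k-e_k=\frac{\|G^k\|^2}{2L}.$$

Let $\Lambda\to\infty$ with $K$ fixed. By (21), $\|G^k\|=(1+o(1))\|G^1\|$ and $\|x^1-x^\star\|=(1+o(1))\|G^1\|/L$. The gap is therefore at least $(1-o(1))\frac L2\|x^1-x^\star\|^2$. ∎

### A.5 Proofs for Theorems 1 & 4

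**Lemma 6.** *Let $f$ be $L$-smooth and $m$-strongly convex, and let $U\succeq mI$ have largest eigenvalue $u_{\max}$. If $U\succeq LI$, step (2) satisfies (4). Whenever the step satisfies (4),*

$$F(x^{k+1})-F^\star\le\Big(1-\frac1{1+\kappa+u_{\max}/m}\Big)(\hat F^k-F^\star).$$

**Proof.** Let $s=x^{k+1}-x^k$, so that $-\nabla f(x^k)-Us\in\partial g(x^{k+1})$. Add the subgradient inequality for $g$ to the strong convexity inequality for $f$ at $x^k$, and use smoothness. For all $x$,

$$F(x)\ge F(x^{k+1})-\tfrac L2\|s\|^2+\|s\|_U^2-(Us)^T(x-x^k)+\tfrac m2\|x-x^k\|^2 .$$

Taking $x=x^k$ gives the first claim. Minimizing both sides over $x$ gives

$$F(x^{k+1})-F^\star\le\tfrac L2\|s\|^2+\tfrac1{2m}\|Us\|^2\le\Big(\kappa+\frac{u_{\max}}m\Big)\tfrac12\|s\|_U^2 .$$

By (4), $\frac12\|s\|_U^2\le\hat F^k-F(x^{k+1})$. Rearranging gives the second claim. ∎

**Proof of Theorem 1.** By Lemma 6, every factor $t\le a_k/L$ is accepted. So $t_k\ge a_k/(\beta L)$ and $u_{\max}^k\le\beta L\kappa$. The contraction factor in Lemma 6 is then at most $1-1/(3\beta\kappa^2)$. Since $\hat F^k$ involves only the last $M+1$ iterates, induction on $k$ gives the bound. ∎

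**Proof of Theorem 4.** For part 1, a rejection requires $\min_ju_j<L$, and it multiplies this minimum by $\beta$. It raises no entry above the new minimum. The search therefore ends with $u_{\max}^k\le\beta L$, and Lemma 6 gives the factor $1-1/(3\beta\kappa)$. For scalar metrics the two backtracking rules coincide.

For part 2, let $H$ be the Hessian and $z=(V^k)^{-1}\nabla f(x^k)$. Test (4) reads $t\,z^THz\le z^TV^kz$. The accepted step is parallel to $z$, so $z^THz=a_{k+1}\|z\|^2$. Also $z^TV^kz\ge a_k\|z\|^2$. Thus every $t\le a_k/a_{k+1}$ is accepted.

Since $a_k\in[m,L]$, any $\lfloor\log_2\kappa\rfloor+1$ consecutive iterations contain one with $a_{k+1}\le2a_k$. At that iteration $t_k\ge1/(2\beta)$ and $u_{\max}^k\le2\beta L$, so the gap contracts by the factor $1-1/(4\beta\kappa)$. The other iterations do not increase it. ∎
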